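# Hiding the Server and the File under Padding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The padded size of a transfer leaks both which server was contacted and which file was fetched. We ask how well one padding scheme can hide both. We consider randomized per-request padding, one observed transfer, and monotone padding ranges, which include the usual common multiplicative bound on the overhead. Each attacker's expected success is compared with that under the best scheme designed against that attacker alone.

For every integer $t\ge1$, some scheme is within a factor $1+1/t$ of optimal for the server's identity and, at the same time, within a factor $2t$ for every prior on the files and every non-negative gain function. Neither factor can be lowered while keeping the other.

If the only other secret is the file, with known frequencies, a factor $\beta>1$ for the file is compatible with a worst-case factor between $1+1/\beta$ and $1+1/(\beta-1)$ for the server. We also show that this worst-case factor is within $8$ of $2\ln\frac{\beta}{\beta-1}$, which determines its growth as $\beta\to1$.

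**Index Terms:** padding, traffic analysis, Rényi-min leakage, server identity, file identity

## I. Introduction

This paper determines how much privacy about a file must be given up in order to hide the server that hosts it, and conversely.

Encryption does not conceal the length of a transfer, so servers pad their files, subject to a limit on the overhead. Simon, Petrui, Pinzón and Palamidessi [1] compute the padding schemes that minimize the Rényi-min leakage about the file. They also notice that a padded size may betray the *server*. Their remedy is that all servers agree on a set of output sizes, after which each optimizes its own padding.

That proposal comes with no bound on the leakage about the server, and we will see that it can reveal the server completely. Better coordination does not remove the difficulty, because the two goals conflict. To hide its files, a server should merge them into few sizes. To hide itself, it may have to spread them out so as to imitate the other servers.

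We quantify this conflict for per-request padding, one observation and monotone ranges. Our main result is an exact trade-off between the server and *all* other secrets. For an integer $t$, a factor $1+1/t$ over the optimum for the server costs a factor $2t$ for the rest, in the worst case.

We then restrict the second secret to the file, with known frequencies. The trade-off turns out to be asymmetric. As $\eta\to0$, staying within $\eta$ bits of the optimal server leakage costs $\log_2(1/\eta)+O(1)$ extra bits about the file in the worst case. Staying within $\eta$ bits of the optimal file leakage costs only $\log_2\log_2(1/\eta)+O(1)$ extra bits about the server. All our schemes are computable in polynomial time.

## II. Related Works

Reed and Reiter [2] formulated padding with a multiplicative overhead bound as a problem of leakage minimization. The closest work to ours is [1], from which we take the model, the use of Rényi-min leakage [3] and the problem of server identity protection. Jain, Reed and Reiter [4] treat sequences of dependent requests. In these works the optimized quantity is the leakage about the retrieved objects.

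Athanasiou, Chatzikokolakis and Palamidessi [5] optimize the leakage about a website's identity when one site defends itself and the others are fixed. They point out that this differs from hiding the pages of a site from one another. We impose both objectives on cooperating sites.

Khouzani and Malacaria show that, under symmetric constraints, one channel can be optimal for many leakage measures [6], and that this fails under general constraints [7]. We know of no earlier bound on the trade-off between two secrets under padding constraints.

Several of our tools are borrowed.

- Proposition 1 is a local version of the Miracle theorem of [8].
- Treating channel design as a game against the attacker is done in [9].
- The flow network in Theorem 7 is of the kind used by Horn [10]. The shape of that bound was suggested by Graham's analysis of list scheduling [11].
- The covering step in Theorem 7 and the logarithmic estimate in Theorem 8 are modelled on standard arguments for the Hardy–Littlewood maximal function.
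- Schemes that condition a fixed output distribution on the allowed range, as in Theorem 8, appear in [2] and [12].

## III. Problem formalization

Let $E$ be a finite set of files. File $x$ is hosted by one server $\sigma(x)$ and has frequency $p_x>0$. The files of server $s$ form the set $E_s$. We only compare ratios, so frequencies need not sum to $1$.

The possible output sizes form a finite set $Z$, which we identify with consecutive integers. File $x$ may be padded to any size in its *range* $I_x=[l_x..r_x]\subseteq Z$. The ranges are *monotone* if the files can be ordered so that both $l_x$ and $r_x$ are non-decreasing. This is the condition of [1], applied to all servers together. It holds when every file of size $|x|$ may be padded up to $c|x|$, for a common $c$.

A *scheme* is a channel $P(y\mid x)$ whose row $x$ is supported on $I_x$. The attacker knows the scheme and sees one padded size. For a function $h$ on $Z$ we write $h(Y)=\sum_{y\in Y}h(y)$.

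### A. Leakage functions

Define
$$P_s(y)=\sum_{x\in E_s}p_xP(y\mid x),\qquad D_P(y)=\max_sP_s(y),\qquad C_P(y)=\max_xp_xP(y\mid x).$$
Up to normalization, the probabilities of guessing the server and the file in one try are
$$V_S(P)=D_P(Z),\qquad V_F(P)=C_P(Z).$$
Let $V_S^*$ and $V_F^*$ be their minima over all schemes. Then $\log_2(V_S(P)/V_S^*)$ is the excess of the Rényi-min leakage about the server over its minimum, and likewise for the file.

A general attacker has a prior $\pi$ on $E$, a finite set of guesses $w$, and a gain function $g(w,x)\ge0$. Its expected gain is [8]
$$V_g(\pi,P)=\sum_y\max_w\sum_x\pi_xg(w,x)P(y\mid x).$$
Both $V_S$ and $V_F$ are of this form. One parameter controls all these attackers. For $v\in Z$, let
$$K_v(y)=\max_{x:\,v\in I_x}P(y\mid x),\qquad \kappa_v(P)=K_v(Z),\qquad\kappa(P)=\max_v\kappa_v(P).$$
Throughout, an empty maximum is $0$.

**Proposition 1.** *For all schemes $P,Q$ and all $\pi,g$,*
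$$V_g(\pi,P)\le\sum_v\kappa_v(P)\max_w\sum_x\pi_xg(w,x)Q(v\mid x)\le\kappa(P)\,V_g(\pi,Q).\tag{1}$$
*For no $P$ can $\kappa(P)$ be replaced by a smaller constant, even if the attacker only tries to guess the file.*

*Proof.* If $Q(v\mid x)>0$, then $v\in I_x$. Hence $P(y\mid x)\le\sum_vQ(v\mid x)K_v(y)$. Substituting this in $V_g(\pi,P)$ and moving the maximum inside the sum over $v$ gives (1).

Conversely, let $v$ attain $\kappa(P)$, and let $\pi$ be uniform on the $k$ files whose ranges contain $v$. The file is guessed with probability $\kappa(P)/k$ under $P$. It is guessed with probability $1/k$ under a scheme that pads these files to $v$. ∎

Thus $\kappa(P)\le\beta$ means that $P$ is within a factor $\beta$ of optimal for every prior and every gain function.

### B. Server identity protection

A shared set of output sizes does not by itself protect the servers.

**Observation 2.** *For each $m\ge2$ there are $m$ equally likely servers with a common set $Z$ such that, if each minimizes the leakage about its own files, the server is identified with certainty. Another scheme leaks nothing about the server.*

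*Proof.* Server $s\in[1..m]$ has two equally likely files, with ranges $[s-m..s]$ and $[s..s+m]$. Its only optimal scheme pads both to $s$. If instead every server pads its first file to $1$ and its second to $m$, all servers have the same output distribution. ∎

We therefore let the servers choose one scheme jointly, using all their sizes and frequencies.

**Problem specification 3.** Given $\beta\ge1$, find the following two quantities, each taken to be $\infty$ if no value works.

1. **Server and all other secrets.** The least $\alpha=\alpha_{\rm all}(\beta)$ such that every monotone instance has a scheme with $V_S(P)\le\alpha V_S^*$ and $\kappa(P)\le\beta$.
2. **Server and file.** The least $\alpha=\alpha_{\rm file}(\beta)$ such that every monotone instance has a scheme with $V_S(P)\le\alpha V_S^*$ and $V_F(P)\le\beta V_F^*$.

The number of servers is not bounded.

### C. Main results

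**Theorem 4.** *For every integer $t\ge1$,*
$$\alpha_{\rm all}(2t)=1+\frac1t.$$
*For real $\beta\ge2$ and $t=\lfloor\beta/2\rfloor$, we have $0\le\alpha_{\rm all}(\beta)-(1+2/\beta)\le1/(4t^3)$. For $\beta<2$, we have $\alpha_{\rm all}(\beta)=\infty$.*

**Theorem 5.** *For every $\beta>1$,*
$$1+\frac1\beta\le\alpha_{\rm file}(\beta)\le1+\frac1{\beta-1}\qquad\text{and}\qquad\Bigl|\alpha_{\rm file}(\beta)-2\ln\frac{\beta}{\beta-1}\Bigr|\le8.$$

The lower bounds in both theorems already hold for a common multiplicative constraint, with any fixed $c>1$.

## IV. Algorithms (and proofs)

Table I lists the three algorithms and their guarantees.

| Algorithm | Factor for the server | Second guarantee | Ranges |
|---|---|---|---|
| `PrpAll` | $1+1/t$ | $2t$ for all $\pi,g$ | monotone |
| `PrpFlow` | $1+1/(\beta-1)$ | $\beta$ for the file | any intervals |
| `PrpMix` | $2\ln\frac{\beta}{\beta-1}+8$ | $\beta$ for the file | monotone |

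*Table I. Guarantees, for integers $t\ge1$ and reals $\beta>1$.*

Fix a file-optimal scheme and a server-optimal scheme $Q$; each is found by linear programming. Write $C$ for the function $C_P$ of the first, and $D=D_Q$. Then $C(Z)=V_F^*$ and $D(Z)=V_S^*$. For every file $x$, server $s$ and set $U\subseteq Z$,
$$p_x\le C(I_x),\qquad\sum_{x\in E_s:\ I_x\subseteq U}p_x\le D(U).\tag{2}$$

### A. `PrpAll`

This algorithm minimizes $V_S(P)$ subject to $\kappa(P)\le2t$. With auxiliary variables bounding $D_P(y)$ and $K_v(y)$, this is a linear program of size polynomial in $|E|$ and $|Z|$. The work lies in bounding its value.

**Theorem 6.** *For monotone ranges and every integer $t\ge1$, some scheme satisfies $\kappa(P)\le2t$ and $V_S(P)\le(1+1/t)V_S^*$.*

*Proof.* A strategy for guessing the server is a family $f_s(y)\ge0$ with $\sum_sf_s(y)=1$ for all $y$. We have
$$V_S(P)=\max_fG(P,f),\qquad G(P,f)=\sum_{x,y}p_xP(y\mid x)f_{\sigma(x)}(y).$$
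The set $\{P:\kappa(P)\le2t\}$ is compact and convex, and $G$ is bilinear. By the minimax theorem, it suffices to fix $f$ and $\tau>1/t$, and to find $P$ in this set with $G(P,f)\le(1+\tau)V_S^*$.

We will select a sparse set of points adapted to $f$, and pad each file to the best selected point in its range.

*Step 1: real sizes.* Number the files $1,\dots,n$ in monotone order, and put $J_x=[a_x,b_x]$, where
$$a_x=l_x-\frac{n+1-x}{4n},\qquad b_x=r_x+\frac{x}{4n}.$$
Both $a_x$ and $b_x$ are strictly increasing in $x$, and $I_x\subseteq J_x$.

For real $z$, define a distribution $\rho(\cdot\mid z)$ on $Z$. It is the point mass at $y\in Z$ when $|z-y|\le1/4$. It is interpolated linearly between these intervals and is constant beyond the extreme ones. If $z\in J_x$, then $\rho(\cdot\mid z)$ is supported on $I_x$.

Extend $f$ by $f_s(z)=\sum_y\rho(y\mid z)f_s(y)$. These functions are continuous, non-negative, and sum to $1$.

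*Step 2: selecting the points.* Start with $z_1=b_1$. Suppose that $z_1<\dots<z_j$ have been selected. If $z_j\ge b_n$, stop. Otherwise let $\zeta=\min\{b_x:a_x>z_j\}$, or $\zeta=b_n+1$ if there is no such file.

For $x$ with $z_j\in J_x$, put
$$m_x^j=\min\{f_{\sigma(x)}(z_i):i\le j,\ z_i\in J_x\}.$$
For $z\in(z_j,\zeta]$, put
$$\Lambda_s(z)=\max\{m_x^j:x\in E_s,\ a_x\le z_j\le b_x<z\},\qquad\delta(z)=\sum_s\bigl(\Lambda_s(z)-f_s(z)\bigr)_+.$$
The function $\delta$ is left-continuous. Since $\Lambda_s(z)\le f_s(z_j)$, it tends to $0$ as $z\downarrow z_j$. We can therefore define
$$z_{j+1}=\max\{z\in(z_j,\zeta]:\delta(z)\le\tau\}.$$

*Step 3: each $J_x$ contains at most $t$ selected points.* Suppose that $z_i,\dots,z_{i+t}\in J_x$. Write $u_s(j)=\min_{i\le h\le j}f_s(z_h)$, and consider the choice of $z_{j+1}$ for some $j$ with $i\le j<i+t$.

Any file $x'$ with $a_{x'}>z_j\ge a_x$ has $b_{x'}>b_x\ge z_{j+1}$. Hence $z_{j+1}<\zeta$, and so $\delta(z)>\tau$ for all $z$ slightly larger than $z_{j+1}$.

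For such $z$, every file $x'$ in the definition of $\Lambda_s(z)$ has $b_{x'}\le z_{j+1}\le b_x$, and therefore $a_{x'}\le a_x$. So $J_{x'}$ contains all of $z_i,\dots,z_j$, which gives $\Lambda_s(z)\le u_s(j)$. Letting $z\downarrow z_{j+1}$,
$$\tau\le\sum_s\bigl(u_s(j)-f_s(z_{j+1})\bigr)_+=\sum_s\bigl(u_s(j)-u_s(j+1)\bigr).$$
Summing over the $t$ values of $j$ yields $t\tau\le\sum_su_s(i)=1$, a contradiction.

The construction terminates. Indeed, if $z_j$ lies in no $J_x$, then $\delta=0$ and $z_{j+1}=\zeta$, which lies in some $J_x$ or exceeds $b_n$. Moreover, every $J_x$ contains a selected point. This is because $z_1=b_1$, the last point is at least $b_n$, and the condition $z_{j+1}\le\zeta$ prevents any $J_x$ from being skipped.

*Step 4: the scheme.* Let $z(x)$ minimize $f_{\sigma(x)}$ among the selected points of $J_x$, and let $m_x$ be the minimum. Put $P(\cdot\mid x)=\rho(\cdot\mid z(x))$. Then $G(P,f)=\sum_xp_xm_x$.

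The intervals $J_x$ with $v\in I_x$ all contain $v$, so they lie in the union of the first and the last of them. By Step 3, these files use at most $2t$ selected points. Thus $K_v$ is bounded by a sum of at most $2t$ probability distributions, and $\kappa(P)\le2t$.

*Step 5: the attacker's success.* Put $H_s(y)=\max\{m_x:x\in E_s,\ y\in I_x\}$. We claim that $\sum_sH_s(y)\le1+\tau$ for all $y\in Z$.

If $y\le z_1$, every $J_x$ containing $y$ contains $z_1$, so $H_s(y)\le f_s(z_1)$. If $y$ exceeds the last point, then $H_s(y)=0$.

Otherwise $y\in(z_j,z_{j+1}]$ for some $j$. Let $x\in E_s$ with $y\in I_x$. If $z_{j+1}\in J_x$, then $m_x\le f_s(z_{j+1})$. If not, then $b_x<z_{j+1}$, and $J_x$ contains $z_j$ because it contains some selected point. In this case $m_x=m_x^j\le\Lambda_s(z_{j+1})$. Consequently
$$\sum_sH_s(y)\le\sum_s\max\{f_s(z_{j+1}),\Lambda_s(z_{j+1})\}=1+\delta(z_{j+1})\le1+\tau.$$

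Finally, using the server-optimal scheme $Q$,
$$\sum_xp_xm_x=\sum_{y,s}\sum_{x\in E_s}p_xQ(y\mid x)\,m_x\le\sum_yD(y)\sum_sH_s(y)\le(1+\tau)V_S^*.\qquad∎$$

### B. `PrpFlow`

Here the servers agree on two capacities for each size. For a parameter $\lambda>0$, these are
$$C'=C+D/\lambda,\qquad D'=D+\lambda C.$$
Each server $s$ then computes a maximum flow on its own. Its network has an arc of capacity $p_x$ from the source to each $x\in E_s$. It has an arc of capacity $C'(y)$ from $x$ to each $y\in I_x$, and an arc of capacity $D'(y)$ from $y$ to the sink. The flow from $x$ to $y$ is used as $p_xP(y\mid x)$.

**Theorem 7.** *For arbitrary interval ranges, every server's maximum flow saturates its source arcs. The resulting scheme satisfies*
$$V_S(P)\le V_S^*+\lambda V_F^*,\qquad V_F(P)\le V_F^*+V_S^*/\lambda.$$

*Proof.* By the max-flow min-cut theorem, saturation is equivalent to
$$\sum_{x\in E_s}\bigl(p_x-C'(I_x\setminus Y)\bigr)_+\le D'(Y)\quad\text{for all }Y\subseteq Z.\tag{3}$$
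Fix $Y$, and let $\varphi_x=\bigl(1-C'(I_x\setminus Y)/C(I_x)\bigr)_+$. By (2), the term of $x$ in (3) is at most $p_x\varphi_x$.

Let $0\le\theta<1$. If $\varphi_x>\theta$, then $C(I_x\setminus Y)+D(I_x\setminus Y)/\lambda<(1-\theta)C(I_x)$, which implies
$$D(I_x\setminus Y)\le\lambda(1-\theta)\,C(I_x\cap Y).$$
Let $U_\theta$ be the union of the ranges of these files. A minimal subfamily of intervals with the same union covers each point at most twice. Summing over such a subfamily gives
$$D(U_\theta)\le D(Y)+2\lambda(1-\theta)C(Y).$$
Using (2) again,
$$\sum_{x\in E_s}p_x\varphi_x=\int_0^1\sum_{x\in E_s:\,\varphi_x>\theta}p_x\,d\theta\le\int_0^1D(U_\theta)\,d\theta\le D(Y)+\lambda C(Y).$$
This proves (3). The capacities ensure that $C_P\le C'$ and $D_P\le D'$, and summing over $Z$ gives the bounds. ∎

The choice $\lambda=V_S^*/((\beta-1)V_F^*)$ gives the second row of Table I.

### C. `PrpMix`

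When the file must be protected almost optimally, a closed formula does better. Let $\varepsilon=\beta-1$ and $d=D/V_S^*$, and define
$$\mu=C/V_F^*+\varepsilon d,\qquad P(y\mid x)=\mu(y)/\mu(I_x)\quad\text{for }y\in I_x.$$

**Theorem 8.** *For monotone ranges and $\beta>1$, this scheme satisfies $V_F(P)\le\beta V_F^*$ and $V_S(P)\le\bigl(2\ln\frac{\beta}{\beta-1}+8\bigr)V_S^*$.*

*Proof.* By (2), $\mu(I_x)\ge p_x/V_F^*$. Hence $C_P\le V_F^*\mu$. Since $\mu(Z)=\beta$, the first bound follows.

For the second, the first inequality of (1) gives $V_S(P)/V_S^*\le\sum_vd(v)\kappa_v(P)$. Fix $v$ with $d(v)>0$. Let $\mu_v^-$ and $\mu_v^+$ be the least and greatest values of $\mu(I_x)$ among ranges containing $v$. If such a range also contains $y\ge v$, then
$$K_v(y)\le\frac{\mu(y)}{\max\{\mu_v^-,\mu([v..y])\}},\qquad\mu([v..y])\le\mu_v^+.$$
Therefore $\sum_{y\ge v}K_v(y)\le\int_0^{\mu_v^+}dz/\max\{\mu_v^-,z\}$. The same holds for $y\le v$, so
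$$\kappa_v(P)\le2+2\ln(\mu_v^+/\mu_v^-).\tag{4}$$

To average (4), let $w_1=\min_xr_x$, and let $w_{j+1}=\min\{r_x:l_x>w_j\}$ as long as such files exist. These points split $Z$ into blocks $B_j=(w_{j-1},w_j]$, where the first and last blocks extend to the ends of $Z$. Every range contains some $w_j$. By monotonicity, it lies within two consecutive blocks.

It follows that, for $v\in B_j$,
$$\mu_v^+\le\nu_j:=\mu(B_{j-1}\cup B_j\cup B_{j+1}),$$
$$\mu_v^-\ge\varepsilon\min\bigl\{d(\{y\in B_j:y\le v\}),\ d(\{y\in B_j:y\ge v\})\bigr\}.$$
Write $d_j=d(B_j)$, and ignore blocks with $d_j=0$. Assign to the points $v\in B_j$ consecutive subintervals of $[0,1]$ of lengths $d(v)/d_j$. For $u$ in the subinterval of $v$, we have $\mu_v^-\ge\varepsilon d_j\min\{u,1-u\}$. Since $-\int_0^1\ln\min\{u,1-u\}\,du=\ln(2e)$,
$$\sum_vd(v)\ln\frac{\mu_v^+}{\mu_v^-}\le\sum_jd_j\ln\frac{2e\,\nu_j}{\varepsilon d_j}\le\ln\frac{6e\beta}{\varepsilon}.$$
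The last step uses Jensen's inequality, $\sum_jd_j=1$ and $\sum_j\nu_j\le3\beta$. Combining with (4), the ratio is at most $2\ln(\beta/\varepsilon)+4+2\ln6$, and $4+2\ln6<8$. ∎

## V. Lower bounds and Comparison

In each instance below, all ranges have the form $[l..l+N']$ for one integer $N'$. Such an instance can be realized with any common multiplier $c>1$. Let index $l$ stand for the size $\lfloor\Gamma c^{\,l/(N'+1/2)}\rfloor$, with $\Gamma$ large, and give each file the size at the left end of its range.

Allowing all integer output sizes would not help. Rounding an output down to one of the listed sizes respects the constraints and increases no $V_g$, as in Proposition 1 of [1].

### A. The server against all other secrets

**Proposition 9.** *We have $\alpha_{\rm all}(\beta)\ge1+2/\beta$, and $\alpha_{\rm all}(\beta)=\infty$ for $\beta<2$.*

*Proof.* Let $N\ge2$, $M=N^2$ and $W_l=[l..l+N-1]$. Server $s\in[1..M]$ has files $(s,j)$ for $j\in[-N..N]$, with ranges $W_{s+j}$. File $(s,0)$ has frequency $N$, and the others have frequency $1$. The union $Z$ of the ranges has fewer than $M+3N$ elements.

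Pad $(s,0)$ uniformly on its range. Pad $(s,j)$ to the right end of its range if $j>0$, and to the left end if $j<0$. Each server then puts mass at most $1$ on each size, so $V_S^*\le M+3N$.

Now let $P$ be any scheme. For $u\in[0..N-1]$, define
$$k_j(u)=\frac1M\sum_sP\bigl(s+j+u\mid(s,j)\bigr),\qquad L(u)=\max_{j,\ u'\le u}k_j(u'),\qquad R(u)=\max_{j,\ u'\ge u}k_j(u').$$
Let $A=\sum_uL(u)$ and $B=\sum_uR(u)$. Each $k_j$ sums to $1$, so $A,B\ge1$.

We first bound $A+B$. Fix an offset $e$, and fix $j,u$ with $0\le u-e\le N-1$. As $s$ varies, the points $v=s+j+u-e$ are distinct, and each lies in $W_{s+j}$. Hence $\sum_vK_v(v+e)\ge Mk_j(u)$. This sum is therefore at least $MR(e)$ for $0\le e<N$, and at least $ML(N-1+e)$ for $-N<e<0$. Adding over $e$,
$$\sum_v\kappa_v(P)\ge M\bigl(A+B-L(N-1)\bigr).$$
For every $u$ we have $\max\{L(u),R(u)\}=L(N-1)$, so $NL(N-1)\le A+B$. Thus
$$2\le A+B\le\kappa(P)\,\frac{1+3/N}{1-1/N}.\tag{5}$$
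For large $N$, this excludes $\kappa(P)\le\beta$ when $\beta<2$.

We next bound $V_S(P)$. For $j>0$, file $(s,j)$ is padded outside $W_s$ only at the last $j$ positions of its range. Since $R$ is non-increasing, this has probability at most $jB/N$ on average over $s$. Similarly, the average probability for $(s,-j)$ is at most $jA/N$.

Each size lies in at most $N$ of the sets $W_s$, so
$$V_S(P)\ge\frac1N\sum_sP_s(W_s)\ge\frac MN\Bigl(N+\sum_{j=1}^N\bigl[(1-jA/N)_++(1-jB/N)_+\bigr]\Bigr).$$
Since $A\ge1$, comparison with an integral gives $\sum_{j=1}^N(1-jA/N)_+\ge N/(2A)-1$, and likewise for $B$. Hence
$$V_S(P)\ge M\Bigl(1+\frac2{A+B}-\frac2N\Bigr).$$
Use (5), divide by $M+3N$, and let $N\to\infty$. ∎

*Proof of Theorem 4.* Theorem 6 and Proposition 9 give everything except the upper bound between even integers. Let $\beta=2(t+\theta)$ with $0\le\theta<1$. Mix the schemes for $t$ and $t+1$ with weights $1-\theta$ and $\theta$. Both $\kappa$ and $V_S$ are convex, so $\kappa\le\beta$, and the server factor exceeds $1+2/\beta$ by at most
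$$\frac{1-\theta}t+\frac\theta{t+1}-\frac1{t+\theta}=\frac{\theta(1-\theta)}{t(t+1)(t+\theta)}\le\frac1{4t^3}.\qquad∎$$

### B. The server against the file

The first instance forces one server to spread its popular files in order to imitate another.

**Proposition 10.** *We have $\alpha_{\rm file}(\beta)\ge1+1/\beta$, even with only two servers.*

*Proof.* Let $n\ge2$. For $i\in[0..n]$, put $b_i=3n-i$ and $a_i=-b_i$.

- Server 1 has files of frequency $1$ with ranges $[a_i..i]$ and $[-i..b_i]$, for $i\in[1..n]$. It also has one *central* file of frequency $1$ with range $[-n-1..2n-1]$.
- For each $i\in[1..n]$, server 2 has $n$ files with range $[a_i-3n..a_i]$ and $n$ files with range $[b_i..b_i+3n]$, all of frequency $1/n$.

Padding the files of index $i$ to $a_i$ or $b_i$ shows that $V_S^*\le2n+1$. Padding server 1's files to $0$, and server 2's files to $a_1$ or $b_1$, shows that $V_F^*\le1+2/n$.

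Given a scheme $P$, let $F_0=0$, $F_j=C_P([a_1..a_j])$ and $B=F_n$. Define
$$\Delta=\max_{0\le j\le n}\ \sum_{i=1}^j\bigl(1-F_j+F_{i-1}\bigr)_+,$$
and let $j$ attain the maximum. Define $B',\Delta',j'$ symmetrically from the points $b_i$. The central range contains none of the $a_i,b_i$, so $V_F(P)\ge B+B'+1$.

Consider the attacker who guesses server 1 exactly when $a_j<y<b_{j'}$. It succeeds on mass at least $j+j'$ from server 2. On the file with range $[a_i..i]$, it always succeeds if $i>j$. If $i\le j$, it succeeds with probability at least $(1-F_j+F_{i-1})_+$. The other side is symmetric, so
$$V_S(P)\ge2n+\Delta+\Delta'.$$

To bound $\Delta$, define for $z\in[0,B]$
$$q(z)=\sum_{i\in[1..n]:\ F_{i-1}\le z}(1-z+F_{i-1})_+.$$
Let $k$ be the largest index with $F_k\le z$. The terms with $i\le k$ sum to at most $\Delta$, and there is at most one further term. Hence $q(z)\le\Delta+1$.

Each $i$ contributes at least $1$ to $2\int_0^Bq(z)\,dz+q(B)$. Indeed, with $h=B-F_{i-1}$, its contribution is $1$ if $h\ge1$ and $1+h-h^2$ otherwise. So $n\le(2B+1)(\Delta+1)$, and likewise for $B',\Delta'$. Therefore
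$$V_S(P)\ge2n+\frac n{2B+1}+\frac n{2B'+1}-2\ge2n\Bigl(1+\frac1{V_F(P)}\Bigr)-2.$$
Insert $V_F(P)\le\beta(1+2/n)$, divide by $2n+1$, and let $n\to\infty$. ∎

In the second instance, hiding the files forces many servers to use different sizes.

**Proposition 11.** *For $\beta>1$, we have $\alpha_{\rm file}(\beta)\ge2\ln\frac{\beta}{\beta-1}-8$.*

*Proof.* Let $\varepsilon=\beta-1$. If $\varepsilon\ge1/80$, the right-hand side is below $1$ and there is nothing to prove. Otherwise, put $h=\lfloor(2\varepsilon)^{-1/2}\rfloor$ and $b_i=2h+i$. Let $T$ be a large multiple of $(h!)^2$. For each $i\in[1..h]$, create:

- a server with $T/i^2$ *inner* files, each of frequency $i^2$ and range $[i-h..b_i]$;
- an *outer* file of frequency $h^2-(i-1)^2$ and range $[b_i..b_i+3h]$.

Add the mirror image of all of this under $y\mapsto-y$. One additional server hosts all the outer files.

Every inner range contains $0$, so $V_S^*\le T+2h^3$. The function equal to $2i-1$ at $\pm b_i$, and zero elsewhere, gives each range a total equal to the frequency of its file. Padding in proportion to it shows that $V_F^*\le2h^2$.

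Suppose that $V_F(P)\le\beta V_F^*$, so that $V_F(P)\le2h^2+1$. The outer files force
$$C_P(\{y\le-b_1\})\ge h^2,\qquad C_P(\{y\ge b_i\})\ge h^2-(i-1)^2.$$
Hence $C_P(\{-b_1<y<b_i\})\le(i-1)^2+1$. An inner file with range $[i-h..b_i]$ is therefore padded to $b_i$ with probability at least
$$1-\frac{(i-1)^2+1}{i^2}=\frac2i-\frac2{i^2}.$$
The same holds for the mirror image. Guessing the corresponding server at each point $\pm b_i$ gives
$$V_S(P)\ge4T\sum_{i=1}^h\Bigl(\frac1i-\frac1{i^2}\Bigr)\ge4T\Bigl(\ln(h+1)-\frac{\pi^2}6\Bigr).$$
Letting $T\to\infty$ gives $\alpha_{\rm file}(\beta)\ge2\ln\frac1{2\varepsilon}-\frac{2\pi^2}3$. This suffices, because $2\ln2+2\pi^2/3+2\ln(81/80)<8$. ∎

Theorem 5 follows from Theorems 7 and 8 and Propositions 10 and 11.

### C. Comparison

Suppose that the servers accept a factor $1+\varepsilon$ for their own identity. By Theorem 5, the least factor that can always be guaranteed for the file lies between $1/\varepsilon$ and $1/\varepsilon+1$. By Theorem 4, the least factor for all priors and gain functions is exactly $2/\varepsilon$ when $1/\varepsilon$ is an integer. So protecting against every attacker, rather than one with known file frequencies, asymptotically costs one more bit.

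Exact optimality for either secret gives no constant guarantee for the other. The two ends are nevertheless very different: accepting a factor $1+\varepsilon$ for the file allows a factor of only $2\ln(1/\varepsilon)+O(1)$ for the server, as $\varepsilon\to0$.

## VI. Future Work

We have not shown that $\alpha_{\rm all}(\beta)=1+2/\beta$ between even integers, and we do not know $\alpha_{\rm file}$ exactly. For example, Theorem 5 only places the best common factor for the server and the file between $(1+\sqrt5)/2$ and $2$.

Our guarantees concern randomized padding and a single transfer. The corresponding trade-offs for per-object padding, and for several observed requests to the same server, remain open.

## VII. Conclusion

Hiding the server and hiding the file are conflicting goals, and a common set of output sizes does not reconcile them. For per-request padding with monotone ranges and one observation, a jointly computed scheme achieves a factor $1+1/t$ for the server and $2t$ for every other secret, for each integer $t\ge1$. No general guarantee improves on this pair. For the server and the file alone, we determined both ends of the trade-off up to additive constants.
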